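\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{bound}{Bound}

\begin{document}

\title{A simple proof of Nair's outer bound for 2-receiver discrete memoryless broadcast channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nair's 2008 outer bound for the two-receiver discrete memoryless broadcast channel imposes a list of equalities on its auxiliary random variables. We prove the bound for finite alphabets, with and without a common message, without checking any of these equalities on a code. The auxiliaries are built from erasures and one-time pads, so that the equalities hold exactly and can be read from a table. The construction also shows that the two regions are the UV and UVW regions.
\end{abstract}

\section{Introduction}

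Nair \cite{nai08} gave an outer bound that has equality constraints in place of sum-rate constraints and is contained in the bounds of \cite{nae07,lik07,lks08}. His argument takes the auxiliaries from a code. With private messages, four equalities come from the Csisz\'ar sum lemma \cite{czk78}, two from Fano's inequality, and one from a further telescoping sum. The last three hold only up to an error that vanishes as the blocklength, and with it the auxiliary alphabets, grows. So that argument does not yet produce a distribution that satisfies them.

Here the code supplies only two inequalities and their mirror images. An erasure makes the sum-rate inequalities tight, and one-time pads then give all the equalities at once. No equality is passed to a limit, and the one that needed a separate telescoping sum turns out to follow from the rest. This is the sense in which the proof is simpler. It takes more space than the outline in \cite{nai08}, which omits most verifications and the common-message case. We know of no earlier complete proof of the exact statement. Remark~\ref{re:limit} shortens the argument for the approximate statement too.

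The closest earlier works are \cite{naw08} and \cite{nai11}. Extending a device from \cite{nae07}, they use modular addition to show that independence of the auxiliaries is no restriction in the bounds of \cite{nae07} and \cite{lks08}. They do not treat the equalities of \cite{nai08}. We use the same device in the form of additive secret sharing \cite{isn87,bel88}. The first step of each proof below is the standard converse of K\"orner and Marton (see \cite{mar79}), in the forms given in \cite{nae07,nai11}, and is proved in full. Other bounds with equality constraints appear in \cite{gon22}.

Throughout, all alphabets are finite, rates are nonnegative, and $j\in\{1,2\}$. The capacity region is the closure of the set of rates achievable with vanishing average error probability. The auxiliaries are always jointly independent of $(Y_1,Y_2)$ given the input $X$, and $W$ stands for $(W_1,W_2)$. The \emph{mirror image} of a statement exchanges the indices $1$ and $2$, the variables $U$ and $V$, and the variables $F$ and $G$.

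\section{Two receivers with private messages only}

\begin{lemma}[{\cite[Lemma 1]{nai08}}]
\label{le:priv}
For each $(R_1,R_2)$ in the capacity region there are an input $X$ and auxiliaries $U,V,W_1,W_2$, with $U$ independent of $V$, such that
\[
R_1\le I(U;Y_1|W_1),\qquad R_2\le I(V;Y_2|W_2),
\]
and
\begin{gather}
I(U;Y_1|W_1)=I(U;Y_1|V,W_1),\qquad I(V;Y_2|W_2)=I(V;Y_2|U,W_2),\label{eq:p1}\\
I(U;V|W,Y_1)=I(U;V|W,Y_2),\label{eq:p2}\\
I(W_2;Y_1|A,W_1)=I(W_1;Y_2|A,W_2)\quad\text{for all }A\subseteq\{U,V\}.\label{eq:p3}
\end{gather}
\end{lemma}

We first restate the equalities. Put
\[
a_j(A)=I(A,W_j;Y_j),\qquad b_j(A)=I(A,W;Y_j).
\]
Then \eqref{eq:p1} and \eqref{eq:p3} say, respectively:
\begin{itemize}
\item[(i)] Each $a_j$ is \emph{affine}: adding a new variable to $A$ raises $a_j(A)$ by an increment that does not depend on $A$.
\item[(ii)] The gap $e=b_j-a_j\ge0$ is the same function for $j=1$ and $j=2$.
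\end{itemize}
These imply \eqref{eq:p2}. Indeed, by the chain rule,
\begin{equation}
\label{eq:red}
I(B_1;B_2|A,W,Y_j)-I(B_1;B_2|A,W)
=b_j(A,B_1,B_2)-b_j(A,B_1)-b_j(A,B_2)+b_j(A).
\end{equation}
Substitute $b_j=a_j+e$. The function $a_j$ contributes minus the sum of its increments over $(B_1\cap B_2)\setminus A$. For $B_1=\{U\}$ and $B_2=\{V\}$ this is zero, so \eqref{eq:red} does not depend on $j$.

The proof uses two operations. Each draws fresh independent randomness, so each preserves the Markov condition on the auxiliaries.

\emph{Erasing.} Let $Z^{[t]}$ equal $Z$ with probability $t$, and a new symbol $*$ otherwise. Then $I(Z^{[t]};Y_j)=tI(Z;Y_j)$.

\emph{Splitting.} To split a variable $Z$ among a group of auxiliaries, label its values by integers modulo $N$. Give each member of the group one share, the shares being uniform subject to having sum $Z$. After several such splittings, define each auxiliary to be the list of its shares. A set $D$ of auxiliaries recovers the list $Z_D$ of variables whose groups lie inside $D$. An incomplete set of shares is uniform whatever the value being split, so $D$ can be generated from $Z_D$ and independent noise. Hence $I(D;Y_j)=I(Z_D;Y_j)$. If $D$ contains no group, its members are independent and uniform.

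\begin{IEEEproof}[Proof of Lemma~\ref{le:priv}]
\emph{Step 1: the code.} We find $X,F,G$ that satisfy
\begin{equation}
\label{eq:uv}
R_1\le I(F;Y_1),\qquad R_1+R_2\le I(F;Y_1)+I(X;Y_2|F)
\end{equation}
and the mirror images. These four inequalities define the \emph{UV region} \cite{nae07}.

Take a code of length $n$ and an independent uniform time $Q\in\{1,\dots,n\}$. Let $(X,Y_1,Y_2)=(X_Q,Y_{1Q},Y_{2Q})$. For a tuple $M$ of messages put $\bar M=(M,Q,Y_1^{Q-1},Y_{2,Q+1}^n)$, which satisfies the Markov condition because the channel is memoryless. The number
\begin{equation}
\label{eq:delta}
\delta(M)=\tfrac1n H(Y_j^n|M)-H(Y_j|\bar M)
\end{equation}
does not depend on $j$, since
\[
H(Y_1^n|M)-H(Y_2^n|M)
=\sum_{i=1}^n\big[H(Y_1^{i},Y_{2,i+1}^n|M)-H(Y_1^{i-1},Y_{2,i}^n|M)\big]
=n\big[H(Y_1|\bar M)-H(Y_2|\bar M)\big].
\]
It is nonnegative, since $\frac1nH(Y_1^n|M)=H(Y_1|M,Q,Y_1^{Q-1})$. Take $F=\bar M_1$ and $G=\bar M_2$. By Fano's inequality, for each $\epsilon>0$ some code satisfies
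\begin{align*}
R_1-\epsilon&\le\tfrac1nI(M_1;Y_1^n)\le I(F;Y_1)-\delta(M_1),\\
R_2-\epsilon&\le\tfrac1nI(X^n;Y_2^n|M_1)=I(X;Y_2|F)+\delta(M_1),
\end{align*}
and the mirror images. This gives the four inequalities to within $2\epsilon$.

Their right sides are continuous functions of the vector $\big(p_X,H(Y_j),H(Y_j|F),H(Y_j|G)\big)_{j=1,2}$, and the set $\mathcal S$ of all such vectors is compact. To see this, note that $\big(p_X,H(Y_1|F),H(Y_2|F)\big)$ ranges over the convex hull of the compact set of vectors $\big(p_X,H(Y_1),H(Y_2)\big)$. The same holds for $G$, and two choices with the same $p_X$ are realized together by $p(x)p(f|x)p(g|x)$. So we may let $\epsilon\to0$.

\emph{Step 2: erasing.} Put $c_j=I(X;Y_j)$. By Step 1 we can write $R_j=\lambda_jc_j$ with $\lambda_j\in[0,1]$. We change $F$ and $G$ so that, for some $\alpha,\beta\ge0$,
\begin{equation}
\label{eq:tight}
\begin{aligned}
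I(F;Y_1)&=R_1+\alpha, &\qquad I(F;Y_2)&=c_2-R_2+\alpha,\\
I(G;Y_1)&=c_1-R_1+\beta, &\qquad I(G;Y_2)&=R_2+\beta.
\end{aligned}
\end{equation}
If $\lambda_1+\lambda_2\le1$, raise $\lambda_1$ to $1-\lambda_2$ and $R_1$ with it, which only strengthens the conclusion. Then $F=X^{[\lambda_1]}$ and $G=X^{[\lambda_2]}$ work, with $\alpha=\beta=0$.

Otherwise consider the sum-rate bound in \eqref{eq:uv}, which is $I(F;Y_1)+c_2-I(F;Y_2)$. It is at least $R_1+R_2$. With $X^{[\lambda_1]}$ in place of $F$ it equals $R_1+(1-\lambda_1)c_2\le R_1+R_2$. Both choices satisfy $I(F;Y_1)\ge R_1$. Choose between them by an independent coin, recorded in the new $F$. Each $I(F;Y_j)$ is affine in the bias of the coin, so some bias makes the sum-rate bound equal to $R_1+R_2$. This is the first line of \eqref{eq:tight}, and the second is its mirror image.

Since $0\le R_j\le c_j$, there are erased copies $F_j$ of $F$ and $G_j$ of $G$ with
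\[
I(F_j;Y_j)=I(F;Y_j)-\alpha,\qquad I(G_j;Y_j)=I(G;Y_j)-\beta .
\]

\emph{Step 3: splitting.} For $j=1,2$, split $F_j$ among $\{U,W_j\}$, $G_j$ among $\{V,W_j\}$, and $X$ among $\{U,V,W_j\}$. Also split $F$ among $\{U,W_1,W_2\}$ and $G$ among $\{V,W_1,W_2\}$. No group lies inside $\{U,V\}$, so $U$ and $V$ are independent. An erased copy adds no information about $Y_j$ to its original, and no auxiliary adds any to $X$. Therefore
\[
\begin{array}{c|cc|cc}
A & a_1(A) & a_2(A) & b_1(A) & b_2(A)\\ \hline
\emptyset & 0&0&0&0\\
U & R_1 & c_2-R_2 & R_1+\alpha & c_2-R_2+\alpha\\
V & c_1-R_1 & R_2 & c_1-R_1+\beta & R_2+\beta\\
U,V & c_1&c_2&c_1&c_2
\end{array}
\]
The table shows (i) and (ii), together with $I(U;Y_1|W_1)=R_1$ and $I(V;Y_2|W_2)=R_2$.
\end{IEEEproof}

\begin{remark}
\label{re:limit}
If the equalities are wanted only up to a vanishing error, the proof can stop at \eqref{eq:delta}. Take Nair's auxiliaries $U=M_1$, $V=M_2$, $W_1=(Q,Y_1^{Q-1})$, $W_2=(Q,Y_{2,Q+1}^n)$. Then $b_j-a_j=\delta$, which is (ii). Also $a_j(A)-a_j(\emptyset)=\frac1nI(A;Y_j^n)$, so Fano's inequality gives the rate bounds and (i) up to a vanishing error. The same then holds for \eqref{eq:p2} by \eqref{eq:red}, with no second telescoping sum. The error in (i) is $\frac1nI(M_1;M_2|Y_j^n)$, which need not be zero.
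\end{remark}

The comparison in \cite{nai08} is with the following bound, derived there from \cite{nae07,lik07}.

\begin{bound}
\label{bd:priv}
This is the set of pairs that satisfy
\begin{align*}
R_1&\le I(U,W;Y_1),\\
R_1+R_2&\le\min_jI(W;Y_j)+I(U;Y_1|W)+I(V;Y_2|U,W),
\end{align*}
and the mirror images, for some input $X$ and auxiliaries $U,V,W$ with $U$ independent of $V$.
\end{bound}

\begin{claim}
\label{cl:priv}
The pairs that satisfy the conclusion of Lemma~\ref{le:priv} are exactly those of Bound~\ref{bd:priv}, and exactly those of the UV region.
\end{claim}

\begin{IEEEproof}
For auxiliaries as in Lemma~\ref{le:priv}, the relation $b_j=a_j+e$ and (i) give
\[
I(W;Y_j)\ge e(\emptyset),\qquad
I(U;Y_1|W)\ge R_1+e(U)-e(\emptyset),\qquad
I(V;Y_2|U,W)\ge R_2+e(U,V)-e(U).
\]
Add the first two, and then all three. Since $e\ge0$, these sums and their mirror images give Bound~\ref{bd:priv}. Bound~\ref{bd:priv} lies in the UV region, by taking $F=(U,W)$ and $G=(V,W)$. Finally, Steps 2 and 3 apply to every pair in the UV region.
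\end{IEEEproof}

\section{Two receivers with a common message and private messages}

\begin{lemma}[{\cite[Lemma 2]{nai08}}]
\label{le:com}
For each $(R_0,R_1,R_2)$ in the capacity region there are auxiliaries $T,U,V,W_1,W_2$ and an input $X$ that is a function of them, with $T,U,V$ independent and uniform, such that
\[
R_0\le I(T;Y_1|W_1)=I(T;Y_2|W_2),\qquad R_1\le I(U;Y_1|W_1),\qquad R_2\le I(V;Y_2|W_2),
\]
\begin{equation}
\label{eq:c1}
\begin{aligned}
I(T;Y_j|A,W_j)&=I(T;Y_j|W_j) &&\text{for } A\subseteq\{U,V\},\ j=1,2,\\
I(U;Y_1|A,W_1)&=I(U;Y_1|W_1) &&\text{for } A\subseteq\{T,V\},\\
I(V;Y_2|A,W_2)&=I(V;Y_2|W_2) &&\text{for } A\subseteq\{T,U\},
\end{aligned}
\end{equation}
and, for all $A\subseteq\{T,U,V\}$, $B_1\subseteq\{T,U\}$ and $B_2\subseteq\{T,V\}$,
\begin{align}
I(B_1;B_2|A,W,Y_1)&=I(B_1;B_2|A,W,Y_2),\label{eq:c2}\\
I(W_2;Y_1|A,W_1)&=I(W_1;Y_2|A,W_2).\label{eq:c3}
\end{align}
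\end{lemma}

\begin{IEEEproof}
All the equalities follow if (i) and (ii) hold on the subsets of $\{T,U,V\}$ and $T$ has the same increment in $a_1$ and $a_2$. Indeed, (i) gives \eqref{eq:c1} and (ii) is \eqref{eq:c3}. Then \eqref{eq:red} gives \eqref{eq:c2}, because $B_1\cap B_2\subseteq\{T\}$.

\emph{The code.} Take $K=\bar M_0$, $F=M_1$ and $G=M_2$. Fano's inequality and \eqref{eq:delta} give
\begin{align*}
R_0-\epsilon&\le\tfrac1nI(M_0;Y_j^n)\le I(K;Y_j)-\delta(M_0),\\
R_1-\epsilon&\le\tfrac1nI(M_1;Y_1^n|M_0)=I(F;Y_1|K)+\delta(M_0)-\delta(M_0,M_1),\\
R_2-\epsilon&\le\tfrac1nI(X^n;Y_2^n|M_0,M_1)=I(X;Y_2|K,F)+\delta(M_0,M_1).
\end{align*}
Take partial sums and let $\epsilon\to0$. This is allowed because $\big(p_X,H(Y_j|K),H(Y_j|K,F),H(Y_j|K,G)\big)_{j=1,2}$ ranges over the convex hull of $\mathcal S$, which is compact. We obtain $X,K,F,G$ such that, with $m=\min_jI(K;Y_j)$,
\begin{equation}
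\label{eq:uvw}
\begin{aligned}
R_0&\le m,\\
R_0+R_1&\le m+I(F;Y_1|K),\\
R_0+R_1+R_2&\le m+I(F;Y_1|K)+I(X;Y_2|K,F),
\end{aligned}
\end{equation}
and the mirror images hold. These inequalities define the \emph{UVW region} \cite{nai11}.

\emph{Erasing.} Choose $t\in[0,1]$ with $tm=R_0$, and put $L=K^{[t]}$. Then $I(L;Y_j)\ge R_0$ and
\[
I(K,F;Y_1|L)=(1-t)I(K;Y_1)+I(F;Y_1|K)\ge m-R_0+I(F;Y_1|K).
\]
Also $I(X;Y_2|K,F,L)=I(X;Y_2|K,F)$. So $(K,F)$ and $(K,G)$ satisfy \eqref{eq:uv} and its mirror image with every term conditioned on $L$.

Steps 2 and 3 of the previous proof use only the Markov condition and fresh randomness. They therefore remain valid with every mutual information conditioned on $L$. Carry them out, and then append $L$ to both $W_1$ and $W_2$. This adds $I(L;Y_j)$ to the columns $a_j$ and $b_j$ of the table. Mark the resulting auxiliaries and functions with primes. They satisfy (i) and (ii), the bounds on $R_1$ and $R_2$, and $a_j'\ge R_0$. Moreover $X$ is a function of $(U',V',W_1')$.

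\emph{Splitting.} Let $\Theta$ be uniform on $[0,1]$ and independent of everything so far. For $A\subseteq\{U,V\}$ let $A'$ be the corresponding primed variables, and let $E_j(A)$ be the event $\Theta\,a_j'(A)\ge R_0$. These events grow with $A$, and $\Pr(E_j(A))\,a_j'(A)=a_j'(A)-R_0$. Define $T,U,V,W_1,W_2$ by the following splittings, for every such $A$ and both $j$:
\[
\begin{array}{l|l}
\text{variable}&\text{group}\\ \hline
(A',W_j')\text{ on }E_j(A),\text{ and }*\text{ otherwise}&A\cup\{W_j\}\\
(A',W_j')&A\cup\{T,W_j\}\\
(A',W_1',W_2')&A\cup\{W_1,W_2\}
\end{array}
\]
No group lies inside $\{T,U,V\}$, so these three variables are independent and uniform. The five auxiliaries together determine $X$.

The pattern of erasures depends only on $\Theta$. Apart from this pattern, $A\cup\{W_j\}$ recovers exactly $(A',W_j')$ on $E_j(A)$. Off that event it recovers nothing, because $E_j(B)\subseteq E_j(A)$ for $B\subseteq A$. Likewise $A\cup\{T,W_j\}$ always recovers exactly $(A',W_j')$, and $A\cup\{W_1,W_2\}$, with or without $T$, recovers exactly $(A',W_1',W_2')$. Hence, for $A\subseteq\{U,V\}$,
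\[
a_j(A)=a_j'(A)-R_0,\qquad a_j(A,T)=a_j'(A),\qquad b_j(A)=b_j(A,T)=b_j'(A).
\]
Thus (i) and (ii) hold, the increments of $U$ and $V$ are unchanged, and the increment of $T$ is $R_0$ for both $j$.
\end{IEEEproof}

We state the New-Jersey bound as it is quoted in \cite{nai08}, with two misprints in the lines for $R_2$ and $R_0+R_2$ corrected by symmetry.

\begin{bound}[\cite{lks08}]
\label{bd:nj}
This is the set of triples that satisfy
\begin{gather*}
R_0\le I(T;Y_1|W_1),\qquad R_1\le I(U;Y_1|W_1),\qquad R_0+R_1\le I(T,U;Y_1|W_1),\\
R_0+R_1\le I(T,W_1;Y_2|W_2)+I(U;Y_1|T,W),\\
R_0+R_1+R_2\le I(T,U,W_2;Y_1|W_1)+I(V;Y_2|T,U,W),\\
R_0+R_1+R_2\le I(T,W;Y_2)+I(U;Y_1|T,W)+I(V;Y_2|T,U,W),
\end{gather*}
and the mirror images, for some input $X$ and auxiliaries $T,U,V,W_1,W_2$ with $T,U,V$ independent.
\end{bound}

\begin{claim}
\label{cl:com}
The triples that satisfy the conclusion of Lemma~\ref{le:com} lie in Bound~\ref{bd:nj}. They are exactly the triples of the UVW region.
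\end{claim}

\begin{IEEEproof}
The first line of Bound~\ref{bd:nj} follows from the rate bounds and \eqref{eq:c1}. Next, \eqref{eq:c1} and $b_j=a_j+e$ give
\begin{align*}
I(T,W;Y_j)\ge I(T,W;Y_j|W_j)&\ge R_0+e(T),\\
I(U;Y_1|T,W)&\ge R_1+e(T,U)-e(T),\\
I(V;Y_2|T,U,W)&\ge R_2+e(T,U,V)-e(T,U).
\end{align*}
Adding the first two with $j=2$ gives the second line of Bound~\ref{bd:nj}. Adding all three gives the third line when $j=1$ and the fourth when $j=2$. The partial sums also give \eqref{eq:uvw} with $K=(T,W)$, $F=U$ and $G=V$, since $I(V;Y_2|T,U,W)\le I(X;Y_2|T,U,W)$. The mirror images follow by symmetry. Conversely, the construction in the proof of Lemma~\ref{le:com} applies to every triple in the UVW region.
\end{IEEEproof}

\section{Conclusion}

For finite-alphabet channels, Nair's bound holds with exact equalities and finite auxiliary alphabets, and no closure is needed. Erasing and splitting impose the equalities on any point of the UV or UVW region. The equalities therefore need no argument about codes, and they do not make those regions smaller.

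\begin{thebibliography}{10}

\bibitem{nai08}
C.~Nair, ``An outer bound for 2-receiver discrete memoryless broadcast channels,'' arXiv:0807.3593, 2008.

\bibitem{nae07}
C.~Nair and A.~El~Gamal, ``An outer bound to the capacity region of the broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, pp. 350--355, 2007.

\bibitem{lik07}
Y.~Liang and G.~Kramer, ``Rate regions for relay broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, pp. 3517--3535, 2007.

\bibitem{lks08}
Y.~Liang, G.~Kramer, and S.~Shamai, ``Capacity outer bounds for broadcast channels,'' in \emph{Proc. IEEE Inf. Theory Workshop}, Porto, 2008, pp. 2--4.

\bibitem{czk78}
I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, pp. 339--348, 1978.

\bibitem{naw08}
C.~Nair and V.~Wang Zizhou, ``On the inner and outer bounds for 2-receiver discrete memoryless broadcast channels,'' in \emph{Proc. ITA Workshop}, 2008, arXiv:0804.3825.

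\bibitem{nai11}
C.~Nair, ``A note on outer bounds for broadcast channel,'' arXiv:1101.0640, 2011.

\bibitem{isn87}
M.~Ito, A.~Saito, and T.~Nishizeki, ``Secret sharing scheme realizing general access structure,'' in \emph{Proc. IEEE Globecom}, 1987, pp. 99--102.

\bibitem{bel88}
J.~Benaloh and J.~Leichter, ``Generalized secret sharing and monotone functions,'' in \emph{Advances in Cryptology (CRYPTO '88)}, LNCS vol.~403, pp. 27--35.

\bibitem{mar79}
K.~Marton, ``A coding theorem for the discrete memoryless broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, pp. 306--311, 1979.

\bibitem{gon22}
A.~Gohari and C.~Nair, ``Outer bounds for multiuser settings: The auxiliary receiver approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, pp. 701--736, 2022.

\end{thebibliography}

\end{document}
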